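\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}

\title{How Much Shuffling Do Private Multi-Armed Bandits Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the use that an $(\eps,\delta)$-differentially private multi-armed bandit algorithm must make of its shuffler. With $k$ arms and $s$ allowed batch sizes, the smallest horizon-independent term that privacy adds to the regret is $\Theta\big(k\log(1/\delta)/\eps^{1+1/s}\big)$. In particular, the constant-batch bound of Tenenbaum, Kaplan, Mansour and Stemmer is optimal, including its dependence on $\delta$. If the server may collect any number of locally private reports but may shuffle only $B$ times per arm, the minimax regret over a long horizon $T$ is $\tilde\Theta\big(\sqrt{kT}\,\eps^{-2^{-B}}\big)$. For distribution-dependent regret there is a threshold: one shuffle per arm matches the centralized model when $\eps^2\log T\ge\log(k\log T)$, whereas $\Omega(\log T/\log\log T)$ shuffles per arm are necessary when $\eps^2\log T$ is below a constant.
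\end{abstract}

\section{Introduction}
In the \emph{multi-armed bandit (MAB)} problem, a server shows each of $T$ users one of $k$ arms and earns a random binary reward, such as a click. Each pull of arm $a$ loses $\Delta_a$ in expectation compared with the best arm, and the total loss is the \emph{regret}. Since the rewards belong to the users, one asks that the algorithm be $(\eps,\delta)$-differentially private (DP). Throughout the paper,
\[
\ell=\log T,\qquad L=\log(1/\delta),
\]
and sums over $a$ in regret bounds range over the suboptimal arms. The non-private regret is of order $\sum_a\ell/\Delta_a$. In the \emph{centralized model}, where the server is trusted, pure DP adds $\Theta(k\ell/\eps)$ to it~\cite{sajed,shariff}. In the \emph{local model}, where nobody is trusted, privacy multiplies it by $1/\eps^2$~\cite{ren}.

Tenenbaum, Kaplan, Mansour and Stemmer~\cite{tkms} showed that a trusted \emph{shuffler}, which anonymizes the messages of one batch of users at a time, is enough to make the cost additive. Their algorithm SDP-AE uses a single batch size and adds $O(kL/\eps^2)$. Their algorithm VB-SDP-AE keeps doubling the batch size and adds $O(k\sqrt L\,\ell/\eps)$. They argue informally that a constant batch size cannot give a $1/\eps$ dependence, and they ask whether the factor $\ell$ can be removed. Chowdhury and Zhou~\cite{cz} later reached the centralized term $k\ell/\eps$, again by doubling.

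Doubling asks a lot of the shuffler. It may be called $k\log(T/k)$ times, on batches of up to order $T/k$ users, and every batch size needs its own encoder. We ask: ``how far can the regret be improved with small batches, few batch sizes, or few calls to the shuffler?'' Table~\ref{tab} lists the answers.

\begin{table}[t]
\centering\small
\caption{Regret of private MAB. The theorems give the exact parameter ranges.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Model} & \textbf{Regret} & \textbf{Source}\\
\midrule
Centralized, $\delta=0$ & $\Theta\big(\sum_a \ell/\Delta_a+k\ell/\eps\big)$ & \cite{sajed,shariff}\\
Local & $\Theta\big(\eps^{-2}\sum_a \ell/\Delta_a\big)$ & \cite{ren}\\
Shuffle, one batch size & $O\big(\sum_a \ell/\Delta_a+kL/\eps^2\big)$ & \cite{tkms}\\
Shuffle, doubling sizes & $O\big(\sum_a \ell/\Delta_a+k\ell/\eps\big)$ & \cite{cz}\\
\midrule
Sizes at most $M$, $\delta\le 1/T$ & $\Theta\big((1+\frac1{M\eps^2})\sum_a \ell/\Delta_a+k\ell/\eps\big)$ & Corollary~\ref{cor:cap}\\
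$s$ sizes, all horizons & $O\big(\sum_a \ell/\Delta_a\big)+\Theta\big(kL/\eps^{1+1/s}\big)$ & Theorem~\ref{thm:sizes}\\
$B$ shuffles per arm, minimax & $\tilde\Theta\big(\sqrt{kT}\,\eps^{-2^{-B}}\big)$ & Theorem~\ref{thm:minimax}\\
One shuffle per arm & $O\big(\sum_a (\ell+\eps^{-2}\log(k\ell))/\Delta_a+k\ell/\eps\big)$ & Theorem~\ref{thm:one}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
To our knowledge, the earlier lower bounds for shuffle-model MAB are those inherited from the centralized model. Ours exceed them by powers of $1/\eps$, and they allow any number of messages of any length. Some limit on the shuffler is needed for such a gap, since otherwise the algorithm of~\cite{cz} applies.

\paragraph{Batch sizes.} For every set of allowed batch sizes, we give instance-wise lower and upper bounds on the regret (Theorems~\ref{thm:lower} and~\ref{thm:upper}). They agree up to constants when $\delta\le1/T$, and in general after replacing $\delta$ by a fixed power of itself. One consequence is that an additive cost requires batches of $\Omega(1/\eps^2)$ users.

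With $s$ sizes, the best additive term that is independent of $T$ is $\Theta(kL/\eps^{1+1/s})$ (Theorem~\ref{thm:sizes}). This determines, for every $s$, what it costs to remove the factor $\ell$. The case $s=1$ shows that the bound of SDP-AE is optimal. Its factor $L$ is needed even though shuffled summation is possible with error independent of $\delta$. The lower bound also holds when the users are given only $s$ different encoders and the batch sizes are arbitrary. If the $s$ sizes are chosen adaptively, it loses only a factor $O(s)$.

\paragraph{Number of shuffles.} A batch of one user is a local report and needs no shuffler. If only $B$ larger batches per arm are allowed, the minimax regret is $\tilde\Theta(\sqrt{kT}\,\eps^{-2^{-B}})$ (Theorem~\ref{thm:minimax}). Thus each shuffle takes a square root of the local model's overhead $1/\eps$, and $\lceil\log_2\log_2(1/\eps)\rceil$ shuffles remove it however long the horizon is.

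For distribution-dependent regret, the number of shuffles needed is not monotone in the horizon (Theorem~\ref{thm:one}). It is $\Omega(\ell/\log\ell)$ per arm while $\eps^2\ell$ is small, but one shuffle per arm suffices once $\eps^2\ell\ge\log(k\ell)$.

\subsection{Related work}
The closest works are~\cite{tkms,cz}, which prove upper bounds only. The latter also obtains the additive term $k\sqrt{L\ell}/\eps$ with secure aggregation. Garcelon et al.~\cite{garcelon} use a fixed-batch shuffler for linear contextual bandits. Azize et al.~\cite{azize} find the asymptotic constant in the centralized model. Luu~\cite{luu} shows that hiding each user's arm lowers the cost of privacy; in our model the server knows the arms. Beimel et al.~\cite{synergy} combine local reports with a small curator, outside the bandit setting.

Several of our tools are known. The effective sample size $\min\{m,m^2\eps^2\}$ of a private group of $m$ users appears in federated estimation~\cite{cai} and, for $m=1$, in~\cite{djw}. Lemma~\ref{lem:info} turns a bound of the type proved by Karwa and Vadhan~\cite{kv} into a divergence bound, using an integral formula found in~\cite{sv}. Our mechanism is assembled from those of Ghazi et al.~\cite{gkmp}, and the use of one-sided noise to obtain sure conclusions appears in~\cite{bc}. Elimination with fresh samples in each phase follows~\cite{sajed,cz}. The grids of Section~\ref{sec:shuffles} adapt those of non-private batched bandits~\cite{cds,perchet,gao}, where the number of batches must grow with $T$. Guessing at low confidence and then verifying is used in~\cite{karnin,jin}.

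\section{Background and preliminaries}
Logarithms are natural unless a base is shown. We assume $0<\eps\le1/2$, $0<\delta\le\eps^4$, $2\le k\le T$ and $T\ge16$. In particular $L\ge4\log2$.

\subsection{Shuffle-model privacy}
A randomized map $Q$ on $\{0,1\}^m$ is $(\eps,\delta)$-DP if $P(Q(x)\in F)\le e^\eps P(Q(x')\in F)+\delta$ for every event $F$ and all $x,x'$ that differ in one bit. In the shuffle model~\cite{cheu}, each of $m$ users independently applies the same randomized \emph{encoder} to its bit, and the server receives the multiset of all resulting messages. The mechanism is \emph{$(\eps,\delta)$-SDP} if this multiset is $(\eps,\delta)$-DP.

\subsection{Shuffle-model MAB}
We use the model of~\cite{tkms}. Arm $a$ has independent Bernoulli rewards with mean $\mu_a$. An optimal arm $a^*$ has mean $\mu^*$, and $\Delta_a=\mu^*-\mu_a$. The server repeatedly announces an arm, a size $m$ and an $(\eps,\delta)$-SDP mechanism for $m$ users. Then $m$ fresh users pull that arm, and their shuffled messages are \emph{released} to the server. The server knows $T$ and may randomize and adapt. The run ends after $T$ pulls, and an unfinished batch is not released. If arm $a$ is pulled $N_a$ times, the regret is $R(T)=\sum_a\Delta_a\E N_a$.

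An algorithm has \emph{menu} $\cM\subseteq\mathbb N$ if all its batch sizes lie in $\cM$. A released batch is a \emph{local report} if $m=1$ and a \emph{shuffle} if $m\ge2$.

\begin{definition}
Fix a constant $C\ge1$. An algorithm has \emph{price} $A$ at horizon $T$ if, on every instance, $R(T)\le C\sum_a\ell/\Delta_a+kA$.
\end{definition}
Our upper bounds on the price hold for an absolute constant $C$. Our lower bounds hold for every $C$, with constants that depend on $C$.

Instance-wise lower bounds must exclude algorithms that simply guess the best arm. We use the following weak requirement.
\begin{definition}
An algorithm is \emph{sound} if $R(T)\le\sqrt T$ on every instance whose nonzero gaps are all at least $T^{-1/4}$. An instance is \emph{regular} if its means lie in $[1/4,3/4]$ and its nonzero gaps are all at least $4T^{-1/4}$.
\end{definition}

\subsection{Concentration and divergence bounds}
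All our algorithms use one summation mechanism, which is built in Appendix~\ref{app}. It returns an estimate of the sum together with an interval that always contains the sum.

\begin{lemma}\label{lem:mech}
For every $m$ there is an $(\eps,\delta)$-SDP mechanism $M_{int}$ that maps $m$ bits with sum $S$ to three numbers $Z,Z^+,Z^-$ with the following properties.
\begin{enumerate}
\item $Z^\pm=S\pm X^\pm$, where $X^\pm\ge0$ are independent of the input and $\E e^{\eps X^\pm/30}\le e^{5L}$.
\item Run $M_{int}$ on $b$ batches of an arm with mean $\mu$, where $bm\ge n$. Let $\hat\mu$ be the sum of the outputs $Z$, divided by $bm$ and clipped to $[0,1]$. For $h\ge1$, with probability at least $1-4e^{-h}$,
\[
|\hat\mu-\mu|\le r(n,m,h):=\min\Big\{1,\ C_0\Big(\sqrt{\tfrac hn\big(1+\tfrac1{m\eps^2}\big)}+\tfrac h{\eps n}\Big)\Big\},
\]
where $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{lemma}
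Two special cases are
\begin{equation}\label{eq:radii}
r(n,1,h)\le\frac{3C_0}{\eps}\sqrt{\frac hn},\qquad r(n,n,h)=O\Big(\sqrt{\frac hn}+\frac h{\eps n}\Big).
\end{equation}

For the lower bounds we use the standard chain rule for the Kullback--Leibler divergence (see, e.g.,~\cite{gms}). The \emph{view} of the server consists of its coins, its announcements and the releases.

\begin{lemma}[Chain rule]\label{lem:chain}
Consider two instances that differ only in arm $a$. Stop the run by a rule that depends on the view, possibly between an announcement and its release. Suppose that in every stopped run, the divergences between the two output laws of the released batches of $a$ sum to at most $D$. Then the divergence between the two laws of the stopped view is at most $D$.
\end{lemma}

\section{Shuffle-model MAB with restricted batch sizes}\label{sec:sizes}
We show that the regret caused by an arm with gap $\Delta$, explored in batches of size $m$, is of order
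\[
\Gamma_\lambda(m,\Delta)=m\Delta+\frac\ell\Delta+\Big(\frac\ell\eps+\frac\ell{m\eps^2\Delta}\Big)\cdot\mathbf 1[\eps m\Delta\le\lambda],\qquad\lambda=\Theta(L).
\]
The first term pays for a single batch, and the second is the non-private regret. The other two disappear once a batch is large enough to exploit $\delta>0$.

This explains the exponent $1+1/s$. For $\Delta\gg\eps$, the term $\ell/\eps$ is not absorbed by $\ell/\Delta$. To have a price $A$ independent of $T$, a size $m$ can therefore be used only for gaps between about $L/(\eps m)$ and $A/m$. The $s$ windows of this form must cover $[\eps,1]$, which forces $(A\eps/L)^s\gtrsim1/\eps$.

\subsection{A lower bound for every menu}
We first bound the information in one release.

\begin{lemma}\label{lem:info}
Let $P,P'$ be the output laws of an $(\eps,\delta)$-DP map on $m$ independent Bernoulli bits with mean $\mu$ and $\mu'$ respectively, where $\mu,\mu'\in[1/8,7/8]$. Put $g=|\mu-\mu'|$ and $x=2\eps mg$. Then $\KL(P\|P')\le10mg^2$. If $x\le L/4$, then also $\KL(P\|P')\le6\min\{x,x^2\}$.
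\end{lemma}
\begin{proof}
The first bound follows from data processing, since one bit has divergence at most $g^2/(\mu'(1-\mu'))\le10g^2$.

For the second, fix an event $F$ and change the users' means from $\mu$ to $\mu'$ one at a time. In one step, let $q_0,q_1$ be the probabilities of $F$ given the current user's bit, and let $q\ge\min\{q_0,q_1\}$ be its probability before the step. Privacy gives
\[
|q_1-q_0|\le(e^\eps-1)\min\{q_0,q_1\}+\delta\le2\eps q+\delta .
\]
The step changes $q$ by $g|q_1-q_0|$, so the new probability is at most $e^{2\eps g}q+g\delta$. After $m$ steps,
\[
P'(F)\le e^xP(F)+\eta,\qquad\text{where }\eta=mg\delta e^x,
\]
and the same holds with $P$ and $P'$ exchanged.

For $u\ge0$ let $H(u)=\sup_F\max\{P(F)-e^uP'(F),\,P'(F)-e^uP(F)\}$. The last display gives $H(u)\le H(0)\le1-e^{-x}+\eta$ for all $u$, and $H(u)\le\eta$ for $u\ge x$. Moreover $H(u)=0$ for $u\ge8mg$, because the likelihood ratio of the inputs lies between $e^{-8mg}$ and $e^{8mg}$. Substitute $t=dP/dP'$ in the identity
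\[
t\log t-t+1=\int_0^\infty\big[(t-e^u)_++e^{-u}(1-e^ut)_+\big]\,du
\]
and integrate with respect to $P'$. This gives
\[
\KL(P\|P')\le2\int_0^\infty H(u)\,du\le2x\min\{1,x\}+16mg\eta=2\min\{x,x^2\}+4x^2e^x\frac{\delta}{\eps^2}.
\]
Finally, $\delta/\eps^2\le\sqrt\delta\le e^{-2x}$ and $x^2e^{-x}\le\min\{x,x^2\}$.
\end{proof}

Accordingly, define
\[
I(m,\Delta)=\begin{cases}\min\{m\Delta^2,\ \eps m\Delta,\ (\eps m\Delta)^2\}&\text{if }\eps m\Delta\le L/10,\\ m\Delta^2&\text{otherwise,}\end{cases}
\]
and let $W_a$ be the sum of $I(m,\Delta_a)$ over the released batches of arm $a$. Since the sizes depend on the run, we need a tail bound for $W_a$ and not only a bound on its mean.

\begin{lemma}\label{lem:tail}
For a sound algorithm, a regular instance, a suboptimal arm $a$ and $w\ge0$, we have $P(W_a\le w)\le(152w+7)/\ell$.
\end{lemma}
\begin{proof}
Let $P'$ refer to the instance in which $\mu_a$ is raised to $\mu^*+\Delta_a/4\le7/8$. By Lemma~\ref{lem:info} with $g=5\Delta_a/4$, a batch of $a$ has divergence at most $38\,I(m,\Delta_a)$. Stop just before a release that would take the running value of $W_a$ above $w$. The stopped view determines the event $G=\{W_a\le w,\ N_a\le T/2\}$, and its divergence is at most $38w$ by Lemma~\ref{lem:chain}.

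Under $P'$ every other arm has gap at least $T^{-1/4}$, so soundness gives $P'(G)\le2T^{-1/4}$. Data processing applied to the indicator of $G$ yields
\[
38w\ge P(G)\log\frac1{P'(G)}-\log2\ge\frac\ell4P(G)-2\log2 .
\]
Hence $P(G)\le(152w+6)/\ell$. Soundness on the original instance gives $P(N_a>T/2)\le T^{-1/4}/2\le1/\ell$. Adding the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
On every regular instance, every sound algorithm with menu $\cM$ has regret
\[
\Omega\Big(\sum_a\min_{m\in\cM}\Gamma_{L/10}(m,\Delta_a)\Big).
\]
\end{theorem}
\begin{proof}
Let $a$ be suboptimal. Regularity forces $4T^{-1/4}\le1/2$, so $\ell>8.3$. By Lemma~\ref{lem:tail}, $W_a>\ell/4000$ with probability at least $1/10$. On this event, let $m\in\cM$ be the size of the largest released batch of $a$. The ratio $I(m,\Delta)/m$ is nondecreasing in $m$, so
\[
\Delta_aN_a\ge\max\Big\{m\Delta_a,\ \frac\ell{4000}\cdot\frac{m\Delta_a}{I(m,\Delta_a)}\Big\}.
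\]
The last fraction equals $\max\{1/\Delta_a,\,1/\eps,\,1/(m\eps^2\Delta_a)\}$ if $\eps m\Delta_a\le L/10$, and $1/\Delta_a$ otherwise. Thus $\Delta_aN_a\ge\Gamma_{L/10}(m,\Delta_a)/16000$. Take expectations and sum over $a$.
\end{proof}

\subsection{Menu-AE: arm elimination with a given menu}
\subsubsection{Algorithm outline}
Algorithm~\ref{alg:menu} doubles the number of pulls in each phase and uses the largest allowed size that fits. It intersects two confidence intervals. The first is centered at the noisy average and accounts for the tail of the noise. The second uses $Z^-$ and $Z^+$. Noise can make this interval wide but never wrong, so its privacy term has no factor $\ell$.

\begin{algorithm}[ht]
\caption{Menu-AE}\label{alg:menu}
Let $V=[k]$ be the viable arms, and let $m_0=\min\cM$\;
\For{$n=m_0,2m_0,4m_0,\ldots$ (until $T$ pulls have been made)}{
 $m\gets\max\{m'\in\cM:m'\le n\}$ and $b\gets\lceil n/m\rceil$\;
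 \For{$a\in V$}{
  Run $M_{int}$ on $b$ new batches of size $m$ of arm $a$, and compute $\hat\mu_a$ as in Lemma~\ref{lem:mech}\;
  Let $\hat\mu_a^\pm$ be the sum of the $b$ outputs $Z^\pm$, divided by $bm$\;
  $UCB_a\gets\min\{\hat\mu_a+r(n,m,4\ell),\ \hat\mu^+_a+\sqrt{2\ell/n}\}$\;
  $LCB_a\gets\max\{\hat\mu_a-r(n,m,4\ell),\ \hat\mu^-_a-\sqrt{2\ell/n}\}$\;
 }
 Remove from $V$ every $a$ with $UCB_a<\max_{a'\in V}LCB_{a'}$\;
}
\end{algorithm}

\subsubsection{Analysis}
Every batch uses $M_{int}$, so this algorithm and those of Section~\ref{sec:shuffles} are $(\eps,\delta)$-SDP.

\begin{theorem}\label{thm:upper}
On every instance, Menu-AE has regret $O\big(\sum_a\min_{m\in\cM}\Gamma_{1200L}(m,\Delta_a)\big)$.
\end{theorem}
\begin{proof}
Call the run \emph{clean} if, each time $\hat\mu_a$ is computed, it is within $r(n,m,4\ell)$ of $\mu_a$, and the average of the underlying rewards is within $\sqrt{2\ell/n}$ of $\mu_a$. At most $T$ estimates are computed. By Lemma~\ref{lem:mech} and Hoeffding's inequality, the run is clean with probability at least $1-6T^{-3}$, so the other runs contribute $O(1)$ to the regret. In a clean run $LCB_a\le\mu_a\le UCB_a$ always holds, and $a^*$ is never removed.

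Fix an arm $a$ with gap $\Delta>0$. If it survives phase $n$ of a clean run, then $UCB_a\ge LCB_{a^*}$. This implies both
\begin{equation}\label{eq:survive}
\Delta\le4r(n,m,4\ell)\qquad\text{and}\qquad\Delta\le4\sqrt{2\ell/n}+\frac Y{bm},
\end{equation}
where $Y$ is the sum of the $b$ variables $X^+$ of $a$ and the $b$ variables $X^-$ of $a^*$ in this phase.

Let $m^*$ minimize $\Gamma_{1200L}(\cdot,\Delta)$ over $\cM$, and put $n^*=K\,\Gamma_{1200L}(m^*,\Delta)/\Delta$ for a large absolute constant $K$. Consider a phase with $n\ge n^*$. Since $n^*\ge m^*$, it uses a size $m\ge m^*$. There are two cases.

If $\eps m^*\Delta\le1200L$, then $r(n,m,4\ell)\le C_0(2/\sqrt K+4/K)\Delta<\Delta/4$. The first inequality in~\eqref{eq:survive} fails, so $a$ does not survive.

If $\eps m^*\Delta>1200L$, we use the second inequality. As $4\sqrt{2\ell/n}\le\Delta/2$, survival requires $Y\ge bm\Delta/2$. By Markov's inequality and Lemma~\ref{lem:mech}, this has probability at most
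\[
\exp\Big(10bL-\frac{\eps bm\Delta}{60}\Big)\le\exp\Big(-\frac{\eps n\Delta}{120}\Big)\le e^{-n/n^*},
\]
where the first step uses $\eps m\Delta>1200L$ and the second uses $\eps n^*\Delta\ge120$.

Phase $n$ pulls $a$ at most $2n$ times, and the first phase with $n\ge n^*$ has $n<2n^*$. In both cases, clean runs therefore contribute at most $8n^*+\sum_{\text{phases }n\ge n^*}4ne^{-n/n^*}=O(n^*)$ to $\E N_a$.
\end{proof}

If $\eps m\Delta>\ell/10$, then $\ell/\eps$ and $\ell/(m\eps^2\Delta)$ are both $O(m\Delta)$. Hence
\begin{equation}\label{eq:same}
\Gamma_{L/10}=\Theta(\Gamma_{1200L})=\Theta(\Gamma_\infty)\qquad\text{when }\delta\le1/T .
\end{equation}
For $\cM=\{1,\ldots,M\}$, the size $m=\min\{M,\lceil1/(\eps\Delta)\rceil\}$ minimizes $\Gamma_\infty$ up to a constant factor. This gives the following corollary.

\begin{corollary}\label{cor:cap}
Let $\delta\le1/T$, and allow batches of at most $M$ users. Then a regret of order
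\[
\sum_a\Big(\frac\ell{\Delta_a}\Big(1+\frac1{M\eps^2}\Big)+\frac\ell\eps\Big)
\]
is attained on every instance, and is necessary for sound algorithms on regular instances.
\end{corollary}

\subsection{The price of $s$ batch sizes}
\begin{theorem}\label{thm:sizes}
There is $\eps_0=\eps_0(C)>0$ such that the following hold for every $s\ge1$.
\begin{enumerate}
\item[(i)] For some menu of at most $s$ sizes, Menu-AE has price $O(L/\eps^{1+1/s})$ at every horizon.
\item[(ii)] Let $k\le1/\delta$ and $\eps\le\eps_0$. At some horizon, every algorithm with a menu of $s$ sizes has price $\Omega(L/\eps^{1+1/s})$.
\item[(iii)] Let $s+2\le k\le1/\delta$ and $\eps\le\eps_0/(s+1)^2$. At some horizon, every algorithm that uses at most $s$ adaptively chosen sizes in each run has price $\Omega(L/(s\,\eps^{1+1/s}))$.
\end{enumerate}
Parts (ii) and (iii) remain true for $s$ encoders, fixed or adaptively chosen respectively, that are used with arbitrary batch sizes.
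\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $m_j=\lceil2400L\,\eps^{-1-j/s}\rceil$ for $j=1,\ldots,s$. If $\eps^{j/s}\le\Delta\le\eps^{(j-1)/s}$, the indicator in $\Gamma_{1200L}(m_j,\Delta)$ vanishes, and $m_j\Delta=O(L/\eps^{1+1/s})$. If $\Delta\le\eps$, then $m_s\ge\eps^{-2}$ gives $\Gamma_{1200L}(m_s,\Delta)\le O(L/\eps)+3\ell/\Delta$. Now apply Theorem~\ref{thm:upper}.

\emph{From encoders to sizes.} For an encoder $E$, let $m_E$ be the least number of users for which it is $(\eps,\delta)$-SDP. It is then private for every larger number, since adding the messages of further users is post-processing. Split each batch that uses $E$ into batches with sizes in $[m_E,2m_E)$. The union of their releases is the original release, so the server can behave exactly as before. It therefore suffices to treat algorithms whose sizes lie in $s$ intervals $[m_j/2,m_j]$. The numbers $m_j$ are fixed in (ii) and depend on the run in (iii).

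\emph{Parameters.} Let $\theta=1$ in (ii) and $\theta=1/(s+1)$ in (iii). Put $K=10^5C$, $\eps_0=1/(2K)$, and
\[
g_0=\frac{K\eps}{\theta^2}\le\frac12,\qquad\rho=(2g_0)^{-1/s},\qquad g_i=g_0\rho^i\quad(0\le i\le s),
\]
so that $g_s=1/2$. Since $(s+1)^{2/s}\le4$, we have $\rho\ge\eps^{-1/s}/(8K)$. Choose $T$ with $100L\rho/\theta\le\ell\le200L\rho/\theta$. We show that any price $A$ at this horizon is at least $\theta L\rho/(200\eps)$, which proves both parts.

We may assume $A\le\ell/\eps$. Note that $\ell\ge277$, and that $k$, $C$ and $1/\eps$ are all at most $1/\delta\le T^{0.01}$. When all nonzero gaps are at least $T^{-1/4}$, the regret is thus at most $\ell T^{0.27}+\ell T^{0.02}\le\sqrt T$, so the algorithm is sound. Also $g_0\ge\eps\ge4T^{-1/4}$, so every instance with $\mu^*=3/4$ and nonzero gaps among the $g_i$ is regular. Call a suboptimal arm \emph{explored} if $W_a>\theta\ell/1000$. By Lemma~\ref{lem:tail}, each suboptimal arm of such an instance is explored with probability at least $1-\theta/4$.

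\emph{A gap with no suitable size.} Call an index $i$ \emph{served} if, for some $j$, it is the least index with $\eps m_jg_i>L/10$. There are $s+1$ indices, so in every run at least one is unserved. We claim that if $i$ is unserved, every explored arm $a$ with gap $g_i$ satisfies
\begin{equation}\label{eq:pay}
g_iN_a\ge\frac{L\rho}{20\eps}.
\end{equation}
Suppose first that $a$ has a released batch of size $m\in[m_j/2,m_j]$ with $\eps mg_i>L/10$. Since $i$ is unserved, $i\ge1$ and $\eps m_jg_{i-1}>L/10$. Hence $mg_i\ge\rho m_jg_{i-1}/2>L\rho/(20\eps)$. If $a$ has no such batch, the definition of $I$ gives $W_a\le\eps g_iN_a$. Hence $g_iN_a>\theta\ell/(1000\eps)\ge L\rho/(10\eps)$. This proves~\eqref{eq:pay}.

\emph{The instance.} In (ii), an unserved index $i$ is known in advance, and we give $k-1$ arms the gap $g_i$. In expectation, at least $\frac34(k-1)\ge3k/8$ of them satisfy~\eqref{eq:pay}.

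In (iii), we give each gap $g_i$ to $q=\lfloor(k-1)/(s+1)\rfloor\ge k\theta/4$ arms and make the other arms optimal. In every run, at least $q$ arms have an unserved index. The expected number of unexplored suboptimal arms is at most $q(s+1)\theta/4=q/4$. So in expectation at least $3q/4\ge3k\theta/16$ arms satisfy~\eqref{eq:pay}.

In both cases,
\[
kA\ge R(T)-\frac{Ck\ell}{g_0}\ge\Big(\frac3{320}-\frac1{500}\Big)\frac{k\theta L\rho}\eps\ge\frac{k\theta L\rho}{200\eps}.\qedhere
\]
\end{proof}

The horizon in this proof is much larger than $1/\delta$. The next corollary gives the optimal price at each horizon in the usual regime $\delta\le1/T$. For $s=1$ it is $\Theta(\ell/\eps+1/\eps^2)$, so the dependence on $1/\eps^2$ is already forced at polynomial horizons.

\begin{corollary}
Let $(k/\eps)^{100}\le T\le1/\delta$, and let $\eps$ be sufficiently small in terms of $C$. The optimal price with a menu of $s$ sizes is $\Theta(A_s)$, where
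\[
A_s=\frac1\eps\Big(\ell+\big(\ell^{s-1}/\eps\big)^{1/(2s-1)}\Big).
\]
\end{corollary}
\begin{proof}
For the upper bound, let $\rho=A_s^2\eps^2/\ell\ge1$ and $m_j=\lceil A_s\rho^{j-1}\rceil$ for $j=1,\ldots,s$. If $\rho^{-j}\le\Delta\le\rho^{1-j}$, then $m_j\Delta\le2A_s$ and $\ell/(m_j\eps^2\Delta)\le A_s$. If $\Delta\le\rho^{-s}$, then $m_s\Delta\le2A_s$, and $m_s\ge\eps^{-2}$ gives $\ell/(m_s\eps^2\Delta)\le\ell/\Delta$. Apply Theorem~\ref{thm:upper}.

For the lower bound, take an algorithm with price $A\le A_s\le2\ell/\eps^2$. It is sound by the same calculation as above. For $\Delta\in[\eps^2/2,1/2]$, the instance with $\mu^*=3/4$ and $k-1$ gaps equal to $\Delta$ is regular. By Theorem~\ref{thm:lower} and~\eqref{eq:same}, some $m\in\cM$ has $\Gamma_\infty(m,\Delta)\le K(\ell/\Delta+A)$, where $K=K(C)\ge1$. For $\eps\le1/(4K)$, taking $\Delta=1/2$ gives $A\ge\ell/(2K\eps)\ge2\ell$.

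Next, every $\Delta\in[\ell/A,1/2]$ satisfies $\ell/(2KAm\eps^2)\le\Delta\le2KA/m$ for some $m\in\cM$. Comparing lengths on a logarithmic scale gives $(4K^2A^2\eps^2/\ell)^s\ge A/(2\ell)$. Hence $A=\Omega\big((\ell^{s-1}\eps^{-2s})^{1/(2s-1)}\big)$.
\end{proof}

\section{Shuffle-model MAB with few shuffles}\label{sec:shuffles}
We now allow all batch sizes and any number of local reports, and count the shuffles. The \emph{checkpoints} of an arm are the partial sums of the sizes of its shuffles, in order, so there is one checkpoint per shuffle. Both lower bounds of this section follow from one lemma. It says that low regret forces a checkpoint into any range that local reports are too weak to cross.

\begin{lemma}\label{lem:check}
Let $0<p<1/2$, let $1/p\le t<t'\le\min\{t/\eps^2,\,T/k\}$, and put $\Delta=p/(16\sqrt t)$. Suppose that an algorithm has regret at most $p^3kt'/(512\sqrt t)$ whenever one arm has mean $1/2\pm\Delta$ and the others have mean $1/2$. Run it with all means equal to $1/2$, and choose an arm uniformly at random. With probability at least $1-2p$, this arm has a checkpoint in $(t/2,t'/2]$.
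\end{lemma}
\begin{proof}
Consider only the first $u=\lfloor kpt'/2\rfloor$ pulls, and note that $kpt'/4\le u\le T$. Let $N'_a$ be the number of these pulls that use arm $a$. Let $S_a$ be the total size of the shuffles of $a$ released by then, and let $J_a$ be $S_a$ plus $\eps^2$ times the number of its local reports by then.

Fix $a$, and compare the mean $1/2$ with $1/2\pm\Delta$. By Lemma~\ref{lem:info}, a shuffle of size $m$ has divergence at most $10m\Delta^2$, and a local report at most $24\eps^2\Delta^2$. Stop after $u$ pulls, or just before a release that would take $J_a$ above $t$. The stopped view has divergence at most $24\Delta^2t$. By Pinsker's inequality, its two laws are at total variation distance at most $p/4$.

If $\mu_a=1/2+\Delta$, the event $\{J_a\le t,\ N'_a\le u/2\}$ causes a loss of at least $\Delta u/2\ge p^2kt'/(128\sqrt t)$. By the regret bound, it has probability at most $p/4$. It is determined by the stopped view, so it has probability at most $p/2$ when $\mu_a=1/2$. The same argument with $\mu_a=1/2-\Delta$ applies to $\{J_a\le t,\ N'_a>u/2\}$. Hence $P(J_a\le t)\le p$ when all means are $1/2$.

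For a uniformly random arm, $\E N'_a=u/k$, so $P(N'_a>t'/2)\le p$ by Markov's inequality. Outside these two events,
\[
t/2\le t-\eps^2t'/2<J_a-\eps^2N_a'\le S_a\le t'/2 .\qedhere
\]
\end{proof}

\subsection{Distribution-independent regret}
\begin{theorem}\label{thm:minimax}
Let $B\ge0$, $\sigma=\eps^{-2^{-B}}$ and $T\ge k\ell/\eps^4$. Every algorithm with at most $B$ shuffles per arm has worst-case regret $\Omega(\sigma\sqrt{kT})$, and some such algorithm has regret $O(\sigma\sqrt{kT\ell})$ on every instance. The constants are absolute.
\end{theorem}
\begin{proof}
\emph{Lower bound.} If $\sigma\le8$, the claim follows from the non-private bound $\Omega(\sqrt{kT})$ for Bernoulli arms~\cite{auer}. Otherwise put
\[
t_j=\frac Tk\,\sigma^2\,64^{B+1-j}\,\eps^{4\cdot2^{-j}}\quad(0\le j\le B+1),\qquad p_j=2^{j-B-3}\quad(0\le j\le B).
\]
Then $t_{B+1}=T/k$ and $t_0\ge64^{B+1}\ge1/p_j$. For $0\le j\le B$, direct calculation gives
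\[
\frac{t_{j+1}}{t_j}=\frac{\eps^{-2^{1-j}}}{64}\in(1,\eps^{-2}],\qquad\frac{p_j^3\,k\,t_{j+1}}{512\sqrt{t_j}}=2^{-21}\sigma\sqrt{kT}.
\]
If the worst-case regret were at most $2^{-21}\sigma\sqrt{kT}$, Lemma~\ref{lem:check} would apply to every triple $(p_j,t_j,t_{j+1})$. As $\sum_j2p_j<1/2$, with positive probability some arm would have a checkpoint in each of $B+1$ disjoint intervals. This is impossible with $B$ shuffles.

\emph{Upper bound.} We may assume $B\le\lceil\log_2\log_2(1/\eps)\rceil$, because this value already gives $\sigma\le2$. In particular $2^B\le2/\eps$. Put
\[
n_j=\frac Tk\,\sigma^2\,4^{j-B-1}\eps^{4\cdot2^{-j}}\quad(0\le j\le B+1).
\]
Then $n_{B+1}=T/k$, $n_1=4n_0/\eps^2\ge\ell/4\ge1$, and
\begin{equation}\label{eq:grid}
\frac{n_{j+1}}{\sqrt{n_j}}=2^{j+1-B}\sigma\sqrt{T/k},\qquad\frac{n_{j+1}}{n_j}=4\eps^{-2^{1-j}}.
\end{equation}
In stage $0$, run Menu-AE with menu $\{1\}$ through the first phase with $n\ge n_1$. In stage $j=1,\ldots,B$, give each viable arm one batch of size $m=\lceil n_j\rceil$, and remove the arms whose estimate is more than $2r(m,m,4\ell)$ below the largest. After stage $B$, play any viable arm in batches of size one.

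All confidence bounds hold except with probability $O(T^{-3})$, and we assume that they do. By~\eqref{eq:radii} and~\eqref{eq:survive}, the survivors of phase $n$ of stage $0$ have gap $O(\sqrt{\ell/n}/\eps)$. So stage $0$ costs $O(k\sqrt{\ell n_1}/\eps)=O(kn_1\sqrt{\ell/n_0})$, and its survivors have gap $O(\sqrt{\ell/n_0})$. The survivors of stage $j\ge1$ have gap $O(\sqrt{\ell/n_j}+\ell/(\eps n_j))$. The stage after stage $j$, or the final play if $j=B$, makes $O(kn_{j+1})$ pulls. By~\eqref{eq:grid}, the regret is of order at most
\[
\sum_{j=0}^Bkn_{j+1}\sqrt{\frac\ell{n_j}}+\sum_{j=1}^B\frac{k\ell\,n_{j+1}}{\eps n_j}\le4\sigma\sqrt{kT\ell}+\frac{4k\ell}\eps\Big(\frac1\eps+\frac B{\sqrt\eps}\Big).
\]
The last term is $O(k\ell/\eps^2)$, which is $O(\sqrt{kT\ell})$ by the assumption on $T$.
\end{proof}

\subsection{Distribution-dependent regret}
\subsubsection{Algorithm outline}
To remove an arm with a single shuffle, the server must know its gap well enough to choose the size of that shuffle. Local reports can supply this estimate at low confidence, which avoids the factor $\ell$ in their cost. Algorithm~\ref{alg:one} shuffles an arm when it first looks suboptimal. The arm then \emph{rests}, and is not pulled, until the local estimates of the other arms are reliable enough to remove it. If the guess was wrong, the arm returns to local reporting. For a large absolute constant $K$, the parameters are
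\[
h=\log(k\ell^2),\quad d=\lceil\log_4(4\ell)\rceil,\quad n_j=\lceil Kh4^j/\eps^2\rceil,\quad m_j=\lceil K\ell(4^j+2^j/\eps)\rceil .
\]

\begin{algorithm}[ht]
\caption{One-Shuffle-AE}\label{alg:one}
Let $V=[k]$ be the viable arms\;
\For{phase $j=1,2,\ldots$ (until $T$ pulls have been made)}{
 Let $U$ be the arms of $V$ that are not resting\;
 For each $a\in U$, set $\hat\mu_a$ to the estimate from $n_j$ new local reports\;
 Let $U'$ be the arms $a\in U$ that were never shuffled and have $\hat\mu_a<\max_{a'\in U}\hat\mu_{a'}-6\cdot2^{-j}$\;
 For each $a\in U'$, set $\hat\mu_a$ to the estimate from one shuffle of size $m_j$, and let $a$ rest in phases $j+1,\ldots,j+d$\;
 Remove from $V$ every $a$ with $\hat\mu_a<\max_{a'\in V}\hat\mu_{a'}-2\cdot2^{d-j}$\;
}
\end{algorithm}

\subsubsection{Analysis}
\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(i)] One-Shuffle-AE uses at most one shuffle per arm and has regret
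\[
O\Big(\sum_a\frac{\ell+\eps^{-2}\log(k\ell)}{\Delta_a}+\frac{k\ell}\eps\Big).
\]
In particular, it has price $O(\ell/\eps)$ when $\eps^2\ell\ge\log(k\ell)$.
\item[(ii)] Let $\eps^2\ell\le2^{-22}/C$ and $k\le\sqrt T$, with $T$ sufficiently large in terms of $C$. Every algorithm with price at most $T^{1/8}$ makes $\Omega(k\ell/\log\ell)$ shuffles in expectation when all means are $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call the run \emph{clean} if, in every phase $j$, each new local estimate has error at most $2^{d-j}$ and each new shuffle estimate has error at most $2^{-j}$. Call it \emph{accurate} if, in every phase $j$, each new local estimate has error at most $2^{-j}$. An estimate can be completed only if $4^j\le T$, so there are at most $k\ell$ estimates of each kind. By Lemma~\ref{lem:mech}, \eqref{eq:radii} and $4\ell\le h4^d$, the run fails to be clean with probability at most $8k\ell T^{-4}$, which contributes $O(1)$ to the regret. It fails to be accurate with probability at most $4k\ell e^{-h}=4/\ell$.

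Fix a suboptimal arm $a$, and let $j_a$ be the least $j$ with $8\cdot2^{-j}<\Delta_a$. Put $Q_a=n_{j_a}+m_{j_a}$.

In a clean run, every estimate used in the removal step of phase $j$ has error at most $2^{d-j}$. Indeed, it is either a local estimate from phase $j$ or a shuffle estimate from a phase $i\ge j-d$. Hence $a^*$ is never removed, and $a$ is removed by the end of any phase $j$ with $\Delta_a>4\cdot2^{d-j}$. Taking $j=j_a+d$ gives $N_a=O(4^dQ_a)=O(\ell Q_a)$.

Suppose that the run is also accurate. Then $a^*$ never enters $U'$, so it belongs to $U$ in every phase. If $a$ is viable and has not been shuffled when phase $j_a$ begins, its new estimate trails that of $a^*$ by more than $6\cdot2^{-j_a}$, so it enters $U'$. Moreover, if $a$ enters $U'$ in a phase $j$, accuracy implies $\Delta_a>4\cdot2^{-j}$. It is then removed by the end of phase $j+d$, before it stops resting. Thus $a$ is not pulled after phase $j_a$, and $N_a=O(Q_a)$.

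Altogether, clean runs contribute $O(Q_a)+\frac4\ell\,O(\ell Q_a)=O(Q_a)$ to $\E N_a$. Since $2^{j_a}\le16/\Delta_a$, we have $\Delta_aQ_a=O\big((\ell+h/\eps^2)/\Delta_a+\ell/\eps\big)$, which proves (i).

(ii) Let $p=1/4$ and $\rho=2^{22}C\ell\le\eps^{-2}$. For each integer $0\le j<\lfloor\ell/(4\log\rho)\rfloor$, put $t=T^{1/4}\rho^j$ and $t'=\rho t\le\sqrt T\le T/k$. The instances in Lemma~\ref{lem:check} have $\Delta=1/(64\sqrt t)$, so the regret on them is at most
\[
64Ck\ell\sqrt t+kT^{1/8}\le128Ck\ell\sqrt t=\frac{p^3kt'}{512\sqrt t}.
\]
By the lemma, a random arm has a checkpoint in $(t/2,t'/2]$ with probability at least $1/2$. These intervals are disjoint for different $j$, so the expected number of shuffles is at least $\frac k2\lfloor\ell/(4\log\rho)\rfloor$.
\end{proof}

\section{Conclusion and future work}
We determined how the regret of shuffle-model MAB depends on the largest batch, the number of batch sizes and the number of shuffles. With one batch size or one encoder, the horizon-independent term $kL/\eps^2$ of~\cite{tkms} cannot be improved. Reducing it to $kL/\eps$ takes a menu of $\Theta(\log(1/\eps))$ sizes. On the other hand, the unbounded doubling used in earlier algorithms is unnecessary, and at very long horizons one shuffle per arm is enough.

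Three gaps remain: the factor $s$ in Theorem~\ref{thm:sizes}(iii), the factor $\sqrt\ell$ in Theorem~\ref{thm:minimax}, and the range of $\eps^2\ell$ between the two parts of Theorem~\ref{thm:one}. In addition, the term $m\Delta$ in Theorem~\ref{thm:lower} relies on the rule of~\cite{tkms} that all users of a batch pull the same arm. It would be interesting to find the price of $s$ sizes when a batch may mix arms, or when users draw their arms privately as in~\cite{luu}.

\appendix
\section{Private binary summation with a sure interval}\label{app}
We use two results from the corrected version of Ghazi et al.~\cite{gkmp}. For any number of users and any $\eps'\in(0,1)$ and $\delta'\in(0,1/2)$, there are $(\eps',\delta')$-SDP mechanisms that output the sum of the bits plus input-independent noise with either of the following laws.
\begin{enumerate}
\item[(a)] The discrete Laplace law, with mass proportional to $e^{-3\eps'|z|/4}$ on $\mathbb Z$ (their Theorem~1 with $\gamma=1/4$).
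\item[(b)] The negative binomial law, with mass $\binom{z+\nu-1}{z}(1-p)^\nu p^z$ on $z\ge0$, where $p=e^{-\eps'/5}$ and $\nu=3(1+\log(1/\delta'))$ (their Theorem~13 and Corollary~14).
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
Take $\eps'=\eps/3$ and $\delta'=\delta/3$. Each user independently runs (a) on its bit, (b) on its bit, and (b) on the complement of its bit, and labels each message with the mechanism that produced it. By basic composition, the shuffled messages are $(\eps,\delta)$-DP. Let $Z$ and $Z^+$ be the first two outputs, and let $Z^-$ be $m$ minus the third.

Then $Z^\pm=S\pm X^\pm$, where $X^\pm$ is negative binomial with $p=e^{-\eps/15}$ and $\nu=3(1+\log3+L)\le6L$. Its generating function gives
\[
\E e^{\eps X^\pm/30}=\Big(\frac{1-p}{1-\sqrt p}\Big)^\nu=(1+\sqrt p)^\nu\le2^{6L}\le e^{5L}.
\]

For the second property, Hoeffding's inequality puts the average of the $bm$ rewards within $\sqrt{h/(2bm)}$ of $\mu$, except with probability $2e^{-h}$. The noise $Z-S$ is symmetric and satisfies $P(|Z-S|\ge z)\le2e^{-\eps z/4}$. By Bernstein's inequality for sub-exponential variables~\cite[Theorem~2.8.1]{vershynin}, a sum of $b$ independent copies has magnitude $O((\sqrt{bh}+h)/\eps)$, except with probability $2e^{-h}$. Divide by $bm\ge n$ and add the two errors. Clipping to $[0,1]$ does not increase the error and makes it at most $1$.
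\end{proof}

\end{document}
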